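# Detecting rare inherited variant intervals in aligned sequences with a known pedigree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aligned sequences of independent normal observations, with known baseline and variance, taken on a fixed fraction $q$ of a population of size $N$. The problem is to detect an interval where the means are raised in the carriers of an inherited variant of frequency $N^{-\beta}$, $1/2<\beta<1$. If the carriers are treated as a random subset, the squared standardized signal $m^2$ in each carrier must be of order $\log N$. We show that a known pedigree can remove this barrier. Suppose the pedigree is essentially outbred, has slightly more than $\log_2\log N$ generations of size at most $N$, and has no family of polynomial size. Then a mixture scan over the ancestors detects the variant whenever $m^2>2\beta\log(4/q)/(1-\beta)$.

For Wright–Fisher pedigrees we find sharp boundaries, which the same scan attains. With a fixed number $d\ge1$ of ancestral generations, the boundary for $m^2$ is $2\beta^2/(1-\beta)$ times the $(d+1)$-fold iterated logarithm of $N$. With slightly more than $\log^*N$ generations a fixed $m$ suffices, and a distributional recursion determines the critical $\beta$. With order $\log N$ generations, and with the interval and parameters known, identification of the carriers has an all-or-nothing threshold at $m^2=(4\log 2/q)\log\log N$. Throughout, the depth of the pedigree and the logarithm of the sequence length are $N^{o(1)}$.

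## 1. Introduction

This paper concerns inherited DNA copy number variants (CNV) that are both short and rare. A short variant covers few probes, so it leaves a weak signal in each carrier. A rare variant has few carriers over which that signal can be pooled.

Zhang et al. (2010) proposed to scan all samples simultaneously. Siegmund, Yakir and Zhang (2011) introduced a mixture likelihood ratio statistic designed for rare variants, and pointed to the determination of the carriers as a difficult secondary problem. Later theory found a limit to what pooling can achieve. Building on Ingster (1997) and Donoho and Jin (2004), Jeng, Cai and Li (2013) and Chan and Walther (2015) showed that a variant of frequency $N^{-\beta}$, $\beta>1/2$, is undetectable unless its squared signal is of order $\log N$. [See also Liu, Gao and Samworth (2021) for minimax rates.] In this theory, a rare variant covering a fixed number of probes cannot be found by any method.

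These lower bounds choose the carriers at random. Carriers of an inherited variant, however, are related to one another. Siegmund, Yakir and Zhang observed that relatedness affects only the alternative hypothesis. They had parent–child trios in their data, which they kept from the scan and used for validation. We ask what is lost when relationships are withheld.

When the cohort is a fixed fraction of a population, the loss can be the entire factor $\log N$. The table gives the critical squared signal for a randomly mating population.

| Recorded ancestral generations | Task | Critical $m^2$ |
|---|---|---|
| none (known result) | detection | order $\log N$ |
| one | detection | $\frac{2\beta^2}{1-\beta}\log\log N$ |
| two | detection | $\frac{2\beta^2}{1-\beta}\log\log\log N$ |
| slightly more than $\log^*N$ | detection | constant |
| none (known result) | finding carriers | $2\beta\log N$ |
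| order $\log N$ | finding carriers | $\frac{4\log 2}{q}\log\log N$ |

Detection at constant signal strength does not require random mating. Theorem 1 establishes it for a large class of fixed pedigrees. The reason is that naming $n$ unrelated carriers costs about $n\log N$ in log likelihood, while naming $n$ closely related carriers costs only $\log N+O(n)$.

The use of inheritance in variant calling is not new. Wang et al. (2008) model the transmission of CNV in families, Peng et al. (2013) do the same for sequence variants, and Hujoel et al. (2022) use haplotype sharing in a biobank. It is also known that structure in the support of a signal can lower its detection threshold [Addario-Berry et al. (2010)]. The closest mathematical result is that of Arias-Castro et al. (2008), who obtain a constant threshold for a path in a binary tree observed at every vertex. Here only the last generation is observed, the origin of the variant is unknown, almost every lineage dies out, and a deep pedigree is far from being a tree. We know of no earlier detection boundary for this problem.

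Section 2 gives the model and the statistic, and Section 3 bounds the false positive rate. Section 4 contains the results on detection and Section 5 the result on carriers. Section 6 is a discussion. The longer proofs are in the Appendices.

## 2. Inheritance models and scan statistics

### 2.1. Problem formulation

A pedigree of depth $d$ consists of generations $0,1,\dots,d$, numbered backward in time. Each member of generation $s<d$ has two edges leading to its parents in generation $s+1$. The members of generation $d$ are the *founders*. The *cohort* $\mathcal C$ is a subset of generation 0.

We observe the pedigree and the array $\{y_{it}:i\in\mathcal C,\ 1\le t\le T\}$. Here $y_{it}$ is $\mu_{it}$ plus an independent standard normal error. Under the null hypothesis all $\mu_{it}=0$.

Under the alternative, each founder independently has one variant copy of a chromosomal segment with probability
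$$p=N^{-\beta},\qquad 1/2<\beta<1,$$
and otherwise has none. Along each edge, independently, the child receives one of the parent's two copies at random. A *carrier* has at least one variant copy. There is an interval $J^*$ such that $\mu_{it}=\delta_i$ when $i$ is a carrier and $t\in J^*$, and $\mu_{it}=0$ otherwise.

The variant has *strength at least $m$* if $\delta_i|J^*|^{1/2}\ge m$ for every carrier, and *strength $m$* if equality always holds. Losses are handled by scanning $-y$.

In the *Wright–Fisher pedigree* [cf. Chang (1999)], every generation has $N$ members and every edge chooses its parent uniformly and independently. Each member of generation 0 belongs to the cohort independently with probability $q$. In this model, probabilities include the randomness of the pedigree.

Limits are taken as $N\to\infty$ with $\beta$ and $q\in(0,1]$ fixed. We always assume
$$d\le N^{o(1)},\qquad \log T\le N^{o(1)}.$$
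Put $\ell_1=\log N$ and $\ell_{j+1}=\log\ell_j$. Let $\log^*N$ be the first $j$ with $\ell_j\le1$.

### 2.2. Review of scan statistics

For a window $J$, let $U_i(J)=|J|^{-1/2}\sum_{t\in J}y_{it}$. The statistic of Siegmund, Yakir and Zhang (2011) is
$$\max_J\sum_i\log\bigl[1-p_0+p_0e^{U_i^2(J)/2}\bigr],\tag{2.1}$$
where $p_0$ is an assumed fraction of carriers.

If a Wright–Fisher pedigree is withheld, the carriers form a uniformly random subset given their number. The Ingster–Donoho–Jin boundary then applies. It is $m^2=2\rho(\beta)\log N$, where $\rho(\beta)=\beta-1/2$ for $\beta\le3/4$ and $\rho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise.

### 2.3. A mixture over ancestors

The *family* of $v$ consists of $v$ and its descendants, together with the record of which are in the cohort. Call $v$ *simple* if each descendant is joined to $v$ by only one line of descent.

Fix a window $J$ and a trial strength $m_0$. Put $z_i=\exp\{m_0U_i(J)-m_0^2/2\}$ for $i\in\mathcal C$, and $z_i=1$ for the rest of generation 0. For earlier generations define
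$$z_v=\prod_{e\to v}w_e,\qquad w_e=\frac{1+z_{c(e)}}2.\tag{2.2}$$
The product is over the edges whose parent is $v$, and $c(e)$ is the child on edge $e$. This is a form of the peeling recursion of Elston and Stewart (1971).

For simple $v$, let $\mathrm P_v$ be the law of the data in its family when $v$ has one variant copy, no other copy enters the family, and the strength is $m_0$. Then $z_v=d\mathrm P_v/d\mathrm P_0$. We replace the samples in (2.1) by the ancestors in generation $s$:
$$G(J,s,p_0,m_0)=\sum_{v\text{ simple, in generation }s}\log(1-p_0+p_0z_v).\tag{2.3}$$

We let $J$ range over all windows and $s$ over $0,\dots,d$. We use the values $p_0=2^{-j}$, $1\le j\le\log_2N$. For $m_0$ we use the multiples of $2^{-k}$ in $(0,k]$, where $k=\lceil\log\log N\rceil$. Let $K$ be the number of resulting quadruples. *The scan* rejects when
$$\max 2^{-s}G(J,s,p_0,m_0)\ge b,\qquad b=\log(KN).\tag{2.4}$$
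It requires no knowledge of $\beta$, $m$ or $J^*$. Note that $b=N^{o(1)}$.

## 3. A bound for the significance level

The terms of (2.3) are dependent, because families overlap. The factor $2^{-s}$ accounts for this.

**Proposition 1.** *For every fixed pedigree, the false positive probability of the scan is at most $1/N$.*

*Proof.* Suppose the $f_v\ge0$ are functions of independent variables, and each variable enters at most $D$ of them. The inequality of Finner (1992) states that $\mathrm E\prod f_v^{1/D}\le\prod(\mathrm Ef_v)^{1/D}$.

Take $f_v=1-p_0+p_0z_v$, which has null mean one. Each sample has at most $D=2^s$ ancestors in generation $s$, so $\mathrm E_0\exp(2^{-s}G)\le1$. The Markov and Bonferroni inequalities finish the proof. ∎

**Remark.** The proof does not require the pedigree to be correct, only that it be independent of the errors. Under the alternative, the same bound applies to the windows disjoint from $J^*$.

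## 4. Power and detection boundaries

We say that the scan *detects* a variant if its power tends to one. The variant is *undetectable* if the total variation distance between the two hypotheses tends to zero when $J^*$, $p$ and $m$ are known.

### 4.1. General pedigrees

**Theorem 1.** *Consider fixed pedigrees and cohorts with the following properties.*

1. *Every generation has at most $N$ members, and $|\mathcal C|\ge qN$.*
2. *$2^d/\log N\to\infty$ and $d=o(\log N)$.*
3. *The largest family has $N^{o(1)}$ members.*
4. *All but a fraction $o(1)$ of the $2^d|\mathcal C|$ paths from the cohort to the founders end at simple founders.*

*Then the scan detects variants of strength at least $m$ for every constant $m>0$ with*
$$m^2>\frac{2\beta}{1-\beta}\log\frac4q.\tag{4.1}$$

For example, the theorem covers an outbred monogamous population in which every couple has exactly two children.

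### 4.2. A fixed number of generations

Under random mating, each recorded generation adds one logarithm to the boundary.

**Theorem 2.** *In the Wright–Fisher pedigree, fix $d\ge1$ and $a>0$, and let $m^2=a\,\ell_{d+1}$.*

1. *If $a>2\beta^2/(1-\beta)$, the scan detects variants of strength at least $m$.*
2. *If $a<2\beta^2/(1-\beta)$, a variant of strength $m$ is undetectable.*

### 4.3. Deep pedigrees

A *Galton–Watson family of height $s$* starts from a root in generation $s$. Individuals have independent Poisson(2) numbers of children, and those in generation 0 are sampled with probability $q$.

Let $L_s$ be the value of (2.2) at the root, with $m_0=m$. Let $\mathrm P_1$ be the law under which the root has one variant copy of strength $m$. On the family and its data, $d\mathrm P_1=L_s\,d\mathrm P_0$.

Under $\mathrm P_0$, the variable $L_0$ equals $e^{mU-m^2/2}$, $U\sim N(0,1)$, with probability $q$, and equals 1 otherwise. Moreover,
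$$L_{s+1}\overset{\mathcal D}=\prod_{j=1}^{\mathrm{Poisson}(2)}\frac{1+L_s^{(j)}}2,$$
where the $L_s^{(j)}$ are independent copies of $L_s$. On the logarithmic scale this resembles the recursion of Derrida and Retaux (2014). Define
$$r^*=\sup\Bigl\{r\in[1,2]:\sup_s\mathrm E_0L_s^r<\infty\Bigr\},\qquad \beta^*(m,q)=1/r^*.$$

**Theorem 3.** *In the Wright–Fisher pedigree, fix $m>0$ and suppose $d-\log^*N\to\infty$.*

1. *If $\beta<\beta^*(m,q)$, the scan detects variants of strength at least $m$.*
2. *If $\beta>\beta^*(m,q)$, a variant of strength $m$ is undetectable.*

The following inequalities make the definition of $r^*$ usable. For $1<r\le2$, put $A_s=A_s(r)=\mathrm E_0L_s^r-1$ and $\phi(z)=z^r-1-r(z-1)$. We have
$$\phi(1+u)=r(r-1)u^2\int_0^1(1-t)(1+tu)^{r-2}\,dt .$$
Since $1+tu/2\ge(1+tu)/2$, it follows that
$$\phi\{(1+z)/2\}\le2^{-r}\phi(z),\tag{4.2}$$
with equality for $r=2$. Also $\{(1+z)/2\}^r\ge(1+z^r)/4$. Substituting both bounds into $1+A_{s+1}=\exp[2\mathrm E_0\{(1+L_s)/2\}^r-2]$ gives
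$$\exp\{(A_s-2)/2\}\le1+A_{s+1}\le\exp(2^{1-r}A_s).\tag{4.3}$$
In particular, the $r$th moments are unbounded if and only if one of them is at least 7.

**Proposition 2.** *Let $A^*=2.51\ldots$ be the positive root of $e^{A/2}=1+A$.*

1. *$\beta^*(m,q)=1/2$ if and only if $q(e^{m^2}-1)\le A^*$.*
2. *$\beta^*(m,q)<1$ for every $m$.*
3. *As $m\to\infty$ with $q$ fixed, $\ -\log\{1-\beta^*(m,q)\}\sim qm^2/(4\log2)$.*

**Remarks.** (i) By part 1, detection under random mating requires $m^2>\log(1/q)$. This is the same order in $q$ as (4.1).

(ii) For $q=1$, some rare variants become detectable once $m>1.121$. The criterion $\mathrm E_0L_0^r\ge7$ gives $\beta^*(2,1)\ge0.62$ and $\beta^*(3,1)\ge0.75$. For comparison, Siegmund, Yakir and Zhang (2011) report signal to noise ratios of 1.5–3.5 per probe among detected variants.

## 5. Identification of the carriers

Let $S$ be the set of carriers in the cohort, and put
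$$\mathcal R=\min_{\hat S}\mathrm E|\hat S\triangle S|\big/\mathrm E|S|.$$
The minimum is over estimators that know $J^*$, $p$ and $m$. The empty estimator has relative error one. Without the pedigree, $\mathcal R$ falls from one to zero at $m^2\sim2\beta\log N$ [cf. Genovese et al. (2012)].

**Theorem 4.** *In the Wright–Fisher pedigree, suppose $\liminf d/\log N>0$. Let the variant have strength $m$, where $m^2=a\log\log N$ and $a>0$ is fixed. Then*
$$\mathcal R\to1\quad\text{if }a<\frac{4\log2}q,\qquad\qquad \mathcal R\to0\quad\text{if }a>\frac{4\log2}q.$$

The threshold does not depend on $\beta$. To see where it comes from, note that about $2Np/s$ copies in generation $s$ have descendants in $S$. Each of these lineages costs $\log2$ per generation. Summing over $s$ up to order $\log N$ gives $2\log2\cdot Np\log\log N$. The $qNp$ observed carriers must pay this cost at the rate $m^2/2$ each.

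## 6. Discussion

The $\log N$ barrier for rare variants comes from treating the samples as exchangeable. Under the conditions above, a constant depending on the sampling fraction takes its place. Detection needs only a few unusually large families of carriers, so few generations suffice. Identification must also succeed for typical families, and it requires a growing signal.

The results are asymptotic, and we have not studied cohorts of realistic size. The sharp boundaries are specific to the Wright–Fisher model. In particular, Theorem 2 uses rare large sibships, whereas Theorem 1 does not. We do not treat parameters exactly on a boundary. The estimator in Theorem 4 is the Bayes rule, for which we claim no fast algorithm. Estimated pedigrees and sampling fractions tending to zero remain to be studied.

## Appendix A: Power of the scan

Here and below, $\varepsilon$ denotes a positive constant that may change from line to line.

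Since $G$ is increasing in each $U_i$, we may assume that the strength is exactly $m$. We may also decrease $m$ slightly and assume that $m=m_0$ lies on the grid. For Theorems 1 and 2 this is because the hypotheses are strict inequalities. For Theorem 3, the hypothesis gives $\mathrm E_0L_s^r>7$ for some $s$ and some $r<1/\beta$. By Fatou's lemma this persists at nearby dyadic values of $m$.

Take $J=J^*$, and take the grid value $p_0\in(p/8,p/4]$.

### A.1. A sufficient condition

For simple $v$, put $R_v=1-p_0+p_0z_v$ and $H_v=\mathrm E_0(R_v^{1/2}-1)^2$. Hellinger distance decreases under data processing. Hence, for any event $E$,
$$p_0\mathrm P_v(E)\ge4\mathrm P_0(E)\quad\Longrightarrow\quad H_v\ge p_0\mathrm P_v(E)/4.\tag{A.1}$$

**Lemma 1.** *Fix the cohort and the pedigree between generations 0 and $s$. Suppose that $2^s$ and the size of the largest family rooted in generation $s$ are $N^{o(1)}$. Suppose also that the members of generation $s$ have independent genotypes, each being a carrier with probability at least $p_0$. If $\sum_vH_v\ge N^\varepsilon$, summed over the simple members of generation $s$, then the scan detects the variant.*

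*Proof.* Let $g_v=2(1-R_v^{-1/2})$. Then $g_v\le\log R_v$ and $-1\le g_v\le2$.

If $v$ is a carrier, select one of its variant copies. Retain it with the probability that makes the overall chance of a retained copy equal to $p_0$. Let $g_v^\circ$ be computed from the same errors, keeping the signal only in those who inherit the retained copy.

Then $0\le g_v-g_v^\circ\le3$, and the modified data have law $R_v\,d\mathrm P_0$. Thus $\mathrm Eg_v^\circ=H_v$ and $\mathrm E(g_v^\circ)^2=4H_v$. Consequently
$$\mathrm Eg_v\ge H_v,\qquad \mathrm Eg_v^2\le8H_v+6\mathrm E(g_v-g_v^\circ)\le8\mathrm Eg_v .$$

The variables $g_v$ and $g_{v'}$ are independent unless a sampled descendant of $v$ and a sampled descendant of $v'$ share an ancestor in generation $s$. For each $v$ there are $N^{o(1)}$ such $v'$. Therefore $\operatorname{var}\sum g_v\le N^{o(1)}\sum\mathrm Eg_v$.

By Chebyshev's inequality, $G\ge N^\varepsilon/2$ with probability tending to one. This exceeds $2^sb=N^{o(1)}$. ∎

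### A.2. Proof of Theorem 1

Put $r=1/\beta$ and $n=\lceil2\log N/(r^2m^2)\rceil$. By (4.1) we can choose $\kappa>\log_2(4/q)$ with $\kappa\log2<(r-1)m^2/2$.

For a simple founder $v$, let $n_v$ be the number of its sampled descendants. Let $e_v$ be the number of edges in the union of their paths to $v$. By assumption, $\sum n_v\sim2^d|\mathcal C|$.

Generation $j$ contains at most $\min(N,2^j|\mathcal C|)$ ancestors of the cohort. Each has at most $2^{d-j}$ founder ancestors. Hence
$$\sum e_v\le2^d|\mathcal C|\sum_{j\ge0}\min(1,2^{-j}/q)\le2^d|\mathcal C|\log_2(4/q).$$
The founders with $e_v>\kappa n_v$ therefore account for a fraction of $\sum n_v$ bounded away from one. Those with $n_v<n$ account for at most $nN=o(2^d|\mathcal C|)$. Since $n_v\le N^{o(1)}$, there are $N^{1-o(1)}$ simple founders with $n_v\ge n$ and $e_v\le\kappa n_v$.

For such a founder, list its sampled descendants in depth-first order. Charge to each the edges of its path that are not on an earlier path. By averaging, some cyclic block of $n$ consecutive descendants has total charge at most $\kappa n$. The paths from this block to $v$ contain at most $\kappa n+d$ edges. Under $\mathrm P_v$, all $n$ members of the block are therefore carriers with probability at least $2^{-\kappa n-d}$.

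Let $E$ be the event that the sum of their $U_i$ is at least $rmn$. Then $\mathrm P_0(E)\le e^{-r^2m^2n/2}\le1/N$. Since $d=o(n)$,
$$\mathrm P_v(E)\ge\exp\bigl[-n\{\kappa\log2+(r-1)^2m^2/2+o(1)\}\bigr]\ge N^{-(1-\beta)+\varepsilon}.$$
The last step uses $\kappa\log2+(r-1)^2m^2/2<r(r-1)m^2/2$.

By (A.1), $H_v\ge N^{-1+\varepsilon}$ for each of these $N^{1-o(1)}$ founders. Lemma 1 applies with $s=d$. ∎

### A.3. Families in the Wright–Fisher pedigree

**Lemma 2.** *Fix some members of one generation and an ordered forest rooted at them, with $n=o(N^{1/2})$ vertices. Order siblings at random. The probability that their families are simple, disjoint and of the given shape is $\exp\{O(n^2/N)\}$ times the corresponding probability for independent Galton–Watson families.*

*Proof.* Suppose $j$ given parents are to have $k_1,\dots,k_j$ children, with $k=\sum k_i$, all children being distinct. This has probability
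$$\frac{N(N-1)\cdots(N-k+1)\,2^k}{\prod k_i!}\,N^{-k}\Bigl(1-\frac jN\Bigr)^{2N-k}=e^{O((j+k)^2/N)}\prod_i\frac{2^{k_i}e^{-2}}{k_i!}.$$
Multiply over the generations. ∎

Let $\nu_s$ be the number of variant copies in generation $s$. Given $\nu_{s+1}$, the $2N$ copies in generation $s$ are independently variant with probability $\nu_{s+1}/(2N)$. They are also independent of the pedigree between generations 0 and $s$. Hence
$$\mathrm E\nu_s=Np,\qquad\operatorname{var}\nu_s\le(d+1)Np.\tag{A.2}$$

**Lemma 3.** *Fix $s_0$, $n_0$ and $0<\lambda<(1-\beta)/\beta$. Let $h\ge1$ satisfy $\ell_h\ge2$ and $s_0+h\le d$. Suppose that $x=O(\log\log N)$ and $y\ge0$ satisfy*
$$\mathrm P_1(L_{s_0}\ge e^x,\ \text{family size}\le n_0)\ge e^{-y},\qquad y+\ell_{h+1}+8\le\lambda(x-2).\tag{A.3}$$
*Then the scan detects the variant in the Wright–Fisher pedigree.*

*Proof.* Put $s=s_0+h$. Let $n_j=\lceil\ell_{h+1-j}\rceil$ for $1\le j<h$, and write $\Pi_j=n_1\cdots n_j$, with $\Pi_0=1$. Take $n_h$ to be the least integer for which $\Pi_h(x-2)\ge\log(4/p_0)$. Then $n_h\le\ell_1$ for large $N$. Since $\Pi_{h-1}x=(\log N)^{o(1)}$, we have
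$$\Pi_h(x-2)\sim\beta\log N .$$

In a Galton–Watson family of height $s$, consider the following event. For $1\le j\le h$, every member of generation $s_0+j$ has exactly $n_j$ children, and all of them inherit the variant. In addition, all $\Pi_h$ subfamilies of height $s_0$ satisfy the event in (A.3).

There are $\Pi_h/\Pi_{j-1}$ edges immediately below generation $s_0+j$, and $\Pi_{j-1}\ge2^{j-1}$. On this event the family thus has $O(\log N)$ members, and
$$\log L_s\ge\Pi_h(x-2)\ge\log(4/p_0).$$

A carrier has exactly $n$ children, all carriers, with probability $e^{-2}/n!$. Also $\log n_1\le\ell_{h+1}+1$, and $\log n_j\le n_{j-1}+1$ for $j\ge2$. Minus the log probability of the event is therefore at most
$$\Pi_h\Bigl\{y+\sum_{j=1}^h\frac{\log n_j+2}{\Pi_{j-1}}\Bigr\}\le\Pi_h(y+\ell_{h+1}+8)\le(1-\beta-\varepsilon)\log N .$$

For a family $\tau$, put $f(\tau)=\mathrm P_1(L_s\ge4/p_0\mid\tau)\,I\{|\tau|\le\log^2N\}$. Let $F=\sum f(\tau_v)$, where $\tau_v$ is the family of $v$ and the sum is over simple $v$ in generation $s$. Lemma 2 gives $\mathrm EF\ge N^{\beta+\varepsilon}$.

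By the same lemma, pairs of disjoint families contribute $(1+o(1))(\mathrm EF)^2$ to $\mathrm EF^2$. Intersecting pairs contribute at most $2^s\log^2N\cdot\mathrm EF$. Hence $F/\mathrm EF\to1$ in probability.

The event $\{z_v\ge4/p_0\}$ always satisfies the hypothesis of (A.1). Thus $\sum H_v\ge p_0F/4\ge N^\varepsilon$ with probability tending to one.

It remains to check the other conditions of Lemma 1. With probability tending to one nobody has more than $\log N$ children. All families rooted in generation $s$ then have at most $(\log N)^{s+1}=N^{o(1)}$ members. If $s=d$, the genotype condition is immediate. If $s<d$, condition on $\nu_{s+1}$, which by (A.2) exceeds $Np/2$ with probability tending to one. ∎

*Proof of Theorem 2, part 1.* Put $r=1/\beta$, $s_0=0$, $n_0=1$ and $h=d$. Use the event that the individual is sampled and has $U\ge rm$. This gives
$$x=(r-1/2)m^2,\qquad y=(r-1)^2m^2/2+O(\log m).$$
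Then $(r-1)x-y\sim r(r-1)a\,\ell_{d+1}/2$, and $r(r-1)a/2>1$ by assumption. So (A.3) holds for $\lambda$ close enough to $r-1$. ∎

*Proof of Theorem 3, part 1.* Choose $r$ and $\lambda$ with $r^*<r<1+\lambda<1/\beta$. The moments $\mathrm E_1L_s^{r-1}=\mathrm E_0L_s^r$ are unbounded, so
$$\sup_{s,\ x>0}e^{\lambda x}\mathrm P_1(L_s\ge e^x)=\infty .$$
There are therefore fixed $s_0,n_0,x,y$ satisfying the first inequality of (A.3), with $y+10\le\lambda(x-2)$.

Let $h$ be the largest integer with $\ell_h\ge2$. Then $\ell_{h+1}<2$, and $s_0+h\le d$ for large $N$. Lemma 3 applies. ∎

## Appendix B: Undetectability

A deep pedigree cannot be approximated by a tree. Instead we treat (2.2) as a Markov chain running backward through the generations.

We work under $\mathrm P_0$, with $J=J^*$ and $m_0=m$, and we use all vertices, simple or not. Fix $r\in(1/\beta,2]$ and $\eta>0$ with $1/r+\eta<\beta$. With sums over generation $s$, put
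$$M_s=\frac1N\sum z_v^r,\qquad\bar x_s=\frac1N\sum(z_v-1),\qquad Q_s=\sum z_v^2,\qquad\omega=N^{1/r-1+\eta}.$$
Note that $Q_s\le(NM_s)^{2/r}$ and $d\omega\to0$.

Let $\mathcal F_s$ be generated by the data and the pedigree between generations 0 and $s$. For $v$ in generation $s+1$,
$$\mathrm E(z_v^r\mid\mathcal F_s)=\prod_e\Bigl(1+\frac{w_e^r-1}N\Bigr)\le\exp\Bigl\{\frac1N\sum_e(w_e^r-1)\Bigr\}\le e^{M_s-1}.\tag{B.1}$$
Here $e$ runs over the $2N$ edges leaving generation $s$. If one edge is omitted, the bound $e^{M_s}$ still holds. The product formula also holds with $r$ replaced by 1.

**Lemma 4.** *Let $\mathrm E_0L_0^r\le B=o(\log N)$.*

1. *With probability tending to one, $|\bar x_s|\le\omega$ for every $s\le d$ such that $M_0,\dots,M_{s-1}\le B$.*
2. *If $\max_{s<d}M_s\le B$ with probability tending to one, the variant is undetectable.*

*Proof of part 1.* On $\{M_s\le B,\ |\bar x_s|\le\omega\}$, the product formula gives
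$$\mathrm E(\bar x_{s+1}\mid\mathcal F_s)=\exp\bigl[\bar x_s+O\{(Q_s+N)/N^2\}\bigr]-1=\bar x_s+O(\omega^2).\tag{B.2}$$

Moving the parent of an edge $e$ from $v$ to $v'$ changes $N\bar x_{s+1}$ by $(w_e-1)(z_{v'}^--z_v^-)$. The superscript means that $e$ is omitted.

For martingale differences $\Delta_j$ and $1\le r\le2$, we have $\mathrm E|\sum\Delta_j|^r\le2\sum\mathrm E|\Delta_j|^r$ [von Bahr and Esseen (1965)]. Reveal the parents of the edges one at a time. By Jensen's inequality, the $r$th moment of each martingale difference is at most that of the change caused by resampling its edge. On $\{M_s\le B\}$ this gives
$$\mathrm E\bigl\{|\bar x_{s+1}-\mathrm E(\bar x_{s+1}\mid\mathcal F_s)|^r\bigm|\mathcal F_s\bigr\}\le8N^{-r}e^B\sum_e|w_e-1|^r\le N^{1-r+o(1)}.$$
The same bound holds for $\mathrm E|\bar x_0|^r$.

Each of these $d+1$ fluctuations therefore exceeds $\omega/(2d+2)$ with probability at most $N^{-r\eta+o(1)}$. The drifts in (B.2) total $O(d\omega^2)=o(\omega)$. A union bound and induction on $s$ prove part 1.

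*Proof of part 2.* Let $W=\prod(1-p+pz_v)$, the product being over the founders. By (B.1), $M_d\le N^{o(1)}$ with probability tending to one. Hence
$$\log W=Np\,\bar x_d+O\{p^2(Q_d+N)\}\to0\quad\text{in probability}.\tag{B.3}$$

Because of loops in the pedigree, $W$ is not the likelihood ratio. To compare the two, consider a particle system. Each founder holds a particle with probability $p$. Each particle independently sends a new particle along each edge to a child with probability $1/2$. If $n_i$ particles reach $i$, then $W=\mathrm E\prod z_i^{n_i}$, where the expectation is over the particles only.

Say that a *collision* occurs if some individual holds more than one particle. Let $W^\circ$ be the same expectation restricted to histories without a collision. Such histories have the same probabilities as under Mendel's law. The likelihood ratio is therefore at least $W^\circ$, and the total variation distance is at most $\mathrm E_0(1-W^\circ)_+$. By (B.3), it suffices to prove that $W^\circ/W\to1$ in probability.

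Now $1-W^\circ/W$ is the probability of a collision after the particle law is tilted by $\prod z_i^{n_i}/W$. The tilted system is again a branching process. Founder $v$ is occupied with probability $pz_v/(1-p+pz_v)\le2pz_v$. A particle is sent along edge $e$ with probability $z_{c(e)}/(2w_e)$.

Consider a collision in the oldest generation that has one. Its two particles arrive by different edges. Tracing them back produces a *fork*: two upward paths from one individual, which start with different edges and coincide from the point where they meet, if they do meet.

Give a fork ending in generation $s$ the weight
$$\prod_{\text{edges }e}\frac{z_{c(e)}}{2w_e}\prod_{\text{ends }v}z_v,$$
counting each edge and each end once. Let $X_s$ be the total weight of such forks with two ends, and $Y_s$ the total weight of those with one end. Then $X_0=Y_0=0$, and a union bound gives
$$1-W^\circ/W\le4p^2X_d+2pY_d.\tag{B.4}$$

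Extend an end $u$ along one of its two edges $e$ to a parent $v$. This replaces the factor $z_u$ by $z_uz_v/(2w_e)=(z_u/2)z_v^-$, where the extending edges are omitted from $z_v^-$. The two choices of $e$ cancel the factor $1/2$.

Given $\mathcal F_s$, two extending edges choose the same parent with probability $1/N$. A new fork starting at $c$ has the factor $z_c^2/4$. On $\{|\bar x_s|\le\omega\}$, the conditional means of $z_v^-$ and of $z_v^-z_{v'}^-$, for $v\ne v'$, are at most $e^{3\omega}$. For the latter, use the product formula with $2(w_e-1)/N$ in place of $(w_e-1)/N$. On this event, therefore,
$$\mathrm E(X_{s+1}\mid\mathcal F_s)\le e^{3\omega}(X_s+Q_s),\qquad\mathrm E(Y_{s+1}\mid\mathcal F_s)\le e^{3\omega}\Bigl(Y_s+\frac{X_s+Q_s}N\Bigr).$$

Let $E_s=\{M_j\le B,\ |\bar x_j|\le\omega\text{ for all }j<s\}$ and $Q=(NB)^{2/r}$. By induction,
$$\mathrm E(X_s;E_s)\le e^{3\omega s}sQ,\qquad\mathrm E(Y_s;E_s)\le e^{3\omega s}s^2Q/N .$$
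The expectation of the right side of (B.4) on $E_d$ is thus at most $N^{2/r-2\beta+o(1)}$, which tends to zero. By part 1, $\mathrm P_0(E_d)\to1$. ∎

*Proof of Theorem 2, part 2.* Choose $r\in(1/\beta,2]$ and $\theta$ with $r(r-1)a/2<\theta<1$. Put $B_0=\ell_d^{\,\theta}$ and $B_{s+1}=\exp(2B_s)$.

Then $\mathrm E_0L_0^r\le\exp\{r(r-1)m^2/2\}=o(B_0)$. By (B.1) and Markov's inequality, $M_s\le B_s$ for all $s<d$ with probability tending to one. Induction gives $B_s=o(\ell_{d-s})$. So Lemma 4 applies with $B=B_{d-1}$. ∎

*Proof of Theorem 3, part 2.* Choose $r$ with $1/\beta<r<r^*$, and let $B=(\log N)^{1/2}$.

Under $\mathrm P_1$ the carriers form a critical branching process, which dies out. Hence $\mathrm E_0|L_s-1|\to0$. A moment of order greater than $r$ is bounded, so $A_s(r)\to0$.

We claim that for fixed $s$, in probability, the empirical law of the $z_v$ converges weakly to the law of $L_s$, and $M_s\to1+A_s$. For $s=0$ this is the law of large numbers.

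Suppose the claim holds for $s$. Given $\mathcal F_s$, the Poisson limit shows that the values at two members of generation $s+1$ converge to independent copies of $L_{s+1}$. This proves weak convergence of the empirical law, and hence $M_{s+1}\ge1+A_{s+1}-o_P(1)$. By the first inequality in (B.1), $\mathrm E(M_{s+1}\mid\mathcal F_s)\le1+A_{s+1}+o_P(1)$. Together these prove the claim for $s+1$.

Put $D_s=N^{-1}\sum\phi(z_v)=M_s-1-r\bar x_s$, which is nonnegative. Choose $\delta>0$ such that $\exp(2^{1-r}u)\le1+u$ on $[0,\delta]$. On $\{D_s\le\delta,\ |\bar x_s|\le\omega\}$, relations (4.2), (B.1) and (B.2) give
$$\mathrm E(D_{s+1}\mid\mathcal F_s)\le\exp(r\bar x_s+2^{1-r}D_s)-1+O(\omega)\le D_s+O(\omega).$$

Fix $s_0$. Stop at the first $s\ge s_0$ for which $D_s>\delta$ or $|\bar x_s|>\omega$, or else at $d$. By optional stopping, the probability of stopping with $D_s>\delta$ is at most $A_{s_0}/\delta+o(1)$.

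With probability tending to one, $M_s\le B$ at all times before stopping. By Lemma 4(1), the probability of stopping with $|\bar x_s|>\omega$ tends to zero. Therefore
$$\limsup_N\mathrm P_0\Bigl(\max_{s<d}M_s>B\Bigr)\le A_{s_0}/\delta .$$
Let $s_0\to\infty$ and apply Lemma 4(2). ∎

## Appendix C: The information in one family

Consider a Galton–Watson family of height $s$ under $\mathrm P_1$. The carriers have Poisson(1) numbers of carrier children. Let $Z$ be the number of sampled carriers, and put $u_s=\mathrm P_1(Z>0)$. Then $\mathrm E_1Z=q$ and $\mathrm E_1Z^2\le s+1$.

The theorems of Kolmogorov and Yaglom [Athreya and Ney (1972), Section I.9], followed by thinning, give two further facts. First, $u_s\sim2/s$. Second, given $Z>0$, the ratio $Z/s$ converges in law to an exponential variable with mean $q/2$.

Call a carrier *active* if it is sampled or passes its copy down to a sampled individual. Let $\iota$ be minus the log probability, given the family, of the realized set of active carriers.

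Put $I_s=\mathrm E_1\log L_s$, so that $I_0=qm^2/2$. Under $\mathrm P_1$, the variable $\log L_{s+1}$ is compound Poisson, with jumps $\log\{(1+L_s)/2\}$ and intensity $\mathrm P_0+\mathrm P_1$. Hence
$$I_s-I_{s+1}=\mathrm E_0\psi(L_s),\qquad\psi(x)=x\log x-(1+x)\log\frac{1+x}2\ge0.\tag{C.1}$$
On $[1,\infty)$, the ratio $\psi(x)/x$ increases strictly from 0 to $\log2$.

**Lemma 5.**

1. *As $s\to\infty$, $\ \mathrm E_1\iota\sim2\log2\cdot\log s$.*
2. *Fix $\eta\in(0,1)$ and let $s_1=\lfloor\exp\{(1-\eta)qm^2/(4\log2)\}\rfloor$. As $m\to\infty$,*
$$\mathrm P_1(L_s\ge e^s)\ge\{2-o(1)\}/s\quad\text{uniformly in }m\le s\le s_1.$$
*Moreover, $I_s\le\{\eta+o(1)\}qm^2/2$ for all $s\ge s_1$.*

*Proof.* Let $Z_j$ be the number of active carriers in generation $j$, so that $\mathrm E_1Z_j=u_j$. Let $\pi_c$ be the probability, given the family, that $c$ is active if it is a carrier. On $\{Z>0\}$,
$$\iota=\log2\sum_{j<s}Z_j+\xi,\qquad0\le\xi=-\sum_c\log(1-\pi_c/2)\le\sum_c\pi_c,$$
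where $c$ runs over the inactive children of active carriers.

The active and inactive children of a carrier form independent Poisson processes. Therefore $\mathrm E_1(\xi;Z>0)\le2\sum_ju_ju_{j+1}=O(1)$. Also $\mathrm E_1(\iota;Z=0)\le1$, since $-x\log x\le1$. This proves part 1.

The difference $Z_j-u_jZ/q$ is a sum of independent centered terms, one for each carrier in generation $j$. Each term has variance at most $2u_j+2u_j^2(j+1)/q^2=O\{1/(j+1)\}$. The expected number of terms is one.

The difference vanishes when $Z=0$. The Cauchy–Schwarz inequality thus gives
$$\sum_{j<s}\mathrm E_1|Z_j-u_jZ/q|\le u_s^{1/2}\sum_{j<s}O\{(j+1)^{-1/2}\}=O(1).$$
Given $Z>0$, we conclude that $\iota=(Z/q)\{2\log2+o(1)\}\log s+O_P(s)$.

The likelihood ratio $L_s$ is a sum over the possible sets of active carriers. Keeping only the true set, we obtain, given $Z>0$,
$$\log L_s\ge Z\Bigl[\frac{m^2}2-\frac{\{2\log2+o(1)\}\log s}q\Bigr]-O_P(s+m\sqrt s).$$
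For $m\le s\le s_1$ the bracket is eventually at least $\eta m^2/3$. By Yaglom's theorem, $s^{-1}\log L_s\to\infty$ in conditional probability, uniformly in this range. This proves the first assertion of part 2.

By (C.1), $I_s-I_{s+1}\ge\{2\log2-o(1)\}/s$ in the same range. Summing, and using that $I_s$ is nonincreasing, proves the second assertion. ∎

*Proof of Proposition 2.* For $r=2$ we have $A_{s+1}=e^{A_s/2}-1$ and $A_0=q(e^{m^2}-1)$. This sequence is bounded exactly when $A_0\le A^*$. If it is unbounded, then $\mathrm E_0L_s^2>7$ for some $s$. By continuity, $\mathrm E_0L_s^r>7$ for some $r<2$. This proves part 1.

For large $m$, Lemma 5 gives $\mathrm E_0L_{s_1}^{1+\lambda}\ge e^{\lambda s_1}/s_1$ for all $\lambda>0$. Hence
$$r^*-1\le\log(7s_1)/s_1.\tag{C.2}$$

For a bound in the other direction, we first bound $s_2=\inf\{s:I_s<1\}$. Below, $c$ and $C$ are absolute positive constants.

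Let $V_s=\mathrm E_1\log^2L_s$. For $w=(1+L_s)/2$ we have $|\log w|\le|\log L_s|$ and $\log^2w\le w$. The compound Poisson representation therefore gives $V_{s+1}\le V_s+1+I_{s+1}^2$. Thus, for $s\le s_2$,
$$V_s\le\Gamma_s:=1+V_0+2\sum_{j<s}I_j^2 .$$

For $s<s_2$, the Cauchy–Schwarz inequality gives $\mathrm P_1(\log L_s\ge1/2)\ge I_s^2/(4V_s)$. By (C.1),
$$I_s-I_{s+1}\ge2cI_s^2/\Gamma_s\ge c\log(\Gamma_{s+1}/\Gamma_s).$$
Sum this from $j$, and use $\Gamma_s\ge2s$ for $s\le s_2$. For every $j\ge0$ we obtain
$$s_2\le C(j+1)(1+m^4)e^{CI_j}.\tag{C.3}$$

Next put
$$\lambda_1=\frac1{8(s_2+1)(1+m^2)},\qquad\lambda=\frac{\lambda_1}{40(1+m^2)}.$$
At $r=1+\lambda_1$ we have $A_0\le2\lambda_1m^2\le1/\{4(s_2+1)\}$. By (4.3), $A_{s+1}\le A_s+A_s^2$ while $A_s\le1$. Induction gives $A_{s_2}(1+\lambda_1)\le4\lambda_1m^2$.

Let $X=\log L_{s_2}$. When $X<0$, the quantity $e^{\lambda X}-1-\lambda X$ is at most $\lambda^2X^2/2$. When $X\ge0$, it is at most $(\lambda/\lambda_1)^2(e^{\lambda_1X}-1-\lambda_1X)$. Since $\mathrm E_1(X^2;X<0)=\mathrm E_0(X^2e^X;X<0)\le1$,
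$$A_{s_2}(1+\lambda)\le\lambda I_{s_2}+\lambda^2/2+4\lambda^2m^2/\lambda_1\le1.2\lambda .$$

For $0\le A\le1.2\lambda$ we have $2^{-\lambda}\le1-0.6\lambda\le1-A/2$, and hence $\exp(2^{-\lambda}A)\le1+A$. By (4.3), the moments of order $1+\lambda$ remain bounded. Therefore
$$r^*-1\ge\frac c{(s_2+1)(1+m^2)^2}.\tag{C.4}$$

Taking $j=0$ in (C.3) proves part 2. For part 3, take $j=s_1$ in (C.3) and use Lemma 5. Combine (C.2) with (C.4), and let $\eta\to0$ after $m\to\infty$. ∎

## Appendix D: Proof of Theorem 4

We use an area argument of the kind familiar from all-or-nothing phenomena in Gaussian models [e.g., Niles-Weed and Zadik (2020)].

Write $\gamma=m^2$. Let $\mathcal M(\gamma)$ be the minimum mean squared error for estimating the indicator vector of $S$ from the data and the pedigree. It is nonincreasing, and
$$\mathcal M(\gamma)\le\mathrm E|S|\le k:=qNp .$$

The identity of Guo, Shamai and Verdú (2005) states that the mutual information between $S$ and the data, given the pedigree and cohort, equals $\frac12\int_0^\gamma\mathcal M$.

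Since $\pi(1-\pi)\le\min(\pi,1-\pi)\le2\pi(1-\pi)$, the least value of $\mathrm E|\hat S\triangle S|$ lies between $\mathcal M$ and $2\mathcal M$. It therefore suffices to study $\mathcal M$.

**Reduction to independent families.** Since $\beta>1/2$, we can fix $\zeta>0$ so small that $s=\lfloor\zeta\log N\rfloor$ satisfies
$$s\le d,\qquad n:=Np\,2^sN^\zeta\le N^{1/2-\zeta}.$$
Put $\gamma_c=(4\log2/q)\log s$, and note that $\log s\sim\log\log N$.

Let $\Omega$ be the event that the following hold:

- $|\nu_s-Np|\le(Np)^{2/3}$;
- the variant copies in generation $s$ lie in distinct individuals;
- the families of these individuals are simple and disjoint, with total size at most $n$.

By (A.2), Lemma 2 and Markov's inequality, $\mathrm P(\Omega^c)\le N^{-\varepsilon}$. On $\Omega$, up to a factor $1+o(1)$, these families have the law of $\nu_s$ independent Galton–Watson families, restricted to total size at most $n$. The restriction removes probability $O(N^{-\zeta})$.

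**Below the threshold.** Let $\mathcal M_1(\gamma)\le q$ be the minimum mean squared error in one Galton–Watson family of height $s$ under $\mathrm P_1$.

Revealing the genotypes of generation $s$ can only decrease $\mathcal M$. On $\Omega$ the posterior then factors over the families. The error in a family $\tau$ is at most $\mathrm E_1(Z\mid\tau)$, whose second moment is at most $s+1$. By the Cauchy–Schwarz inequality, the size restriction costs $o(Np)$. Uniformly in $\gamma$, therefore,
$$\mathcal M(\gamma)\ge Np\{\mathcal M_1(\gamma)-o(1)\}.$$

In one family the mutual information is $q\gamma/2-I_s$. At $\gamma=\gamma_c$, Lemma 5(2) applies for every $\eta>0$ and gives $I_s=o(\gamma_c)$. Hence $\int_0^{\gamma_c}\mathcal M_1\sim q\gamma_c$, and so
$$\int_0^{\gamma_c}\mathcal M\ge\{1-o(1)\}k\gamma_c.\tag{D.1}$$
Since $\mathcal M$ is nonincreasing and at most $k$, it follows that $\mathcal M(\theta\gamma_c)\sim k$ for every fixed $\theta<1$. In particular $\mathrm E|S|\sim k$. This proves the first assertion.

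**Above the threshold.** We bound the entropy of $S$, given the pedigree and cohort, by the expected length of a code. A subset $V$ of one generation can be coded with length $(|V|+1)\log(N+1)$.

First record whether $\Omega$ holds. If it fails, code $S$ directly. By (A.2), $\mathrm E|S|^2=O(k^2)$, so this contributes $o(k)$ to the expected length.

If $\Omega$ holds, code the set of active carriers in generation $s$. Its expected size is $O(Npu_s)=O(k/\log N)$, so this contributes $O(k)$. Then code the active set within each of their families, using length $\iota$. By Lemma 5(1), this contributes at most
$$\{1+o(1)\}Np\,\mathrm E_1\iota\sim k\gamma_c/2 .$$

Mutual information is bounded by entropy. Hence $\int_0^\infty\mathcal M\le\{1+o(1)\}k\gamma_c$. Subtracting (D.1) gives $\int_{\gamma_c}^\infty\mathcal M=o(k\gamma_c)$. By monotonicity, $\mathcal M(\theta\gamma_c)=o(k)$ for every fixed $\theta>1$. ∎
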